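# On the Limit Law of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bars for a kernel method require the limit law of the fitted function. For twice differentiable losses this law is Gaussian (Hable, 2012). That theorem excludes the hinge, pinball and $\varepsilon$-insensitive losses, and hence the support vector machine (SVM) itself. We settle the question for every convex Lipschitz loss and every data distribution under which the feature map is square integrable. The SVM always agrees, up to $o_p(N^{-1/2})$, with a fixed Lipschitz function of a sample mean. This gives necessary and sufficient conditions for a limit law to exist and to be Gaussian. Both properties can fail, but both hold for almost every distribution. The proof reweights the sample by a penalized exponential tilt, the construction behind concept activation vectors.

## 1 Introduction

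SVMs are standard tools for classification and quantile regression. Two SVMs trained on independent samples of size $N$ differ by $O_p(N^{-1/2})$. To build confidence intervals, one needs the distribution of these fluctuations. Hable (2012) proved a central limit theorem in the reproducing kernel Hilbert space (RKHS) for twice differentiable losses.

The usual SVM losses, however, have kinks, and this causes two difficulties. First, their subgradients involve indicators of half-spaces, which in infinite dimension need not obey a uniform law of large numbers. Second, a positive fraction of the population may sit exactly on the kink. The subgradient at these *borderline points* jumps under arbitrarily small changes of the fit. To our knowledge, the following questions have remained open. *Does the kernel SVM have a limit law? When is it Gaussian?*

Our proof shares a construction with the analysis of concept activation vectors (CAVs) by Wenkmann and Garreau (2026). In their infinitely imbalanced limit, a CAV defines exponential weights on random examples. These weights reproduce a prescribed mean up to an error proportional to the ridge penalty. We use such weights to make a *population* solution the exact solution of a slightly reweighted *sample* problem. Strong convexity then removes the weights. We obtain the following results.

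1. **An expansion for every distribution.** The SVM is asymptotically the solution of the population problem with a random linear term added (Theorem 1). No density or margin condition is needed.
2. **Characterization of the limit.** A limit law exists if and only if the population SVM has one-sided derivatives under reweighting. It is Gaussian if and only if these derivatives are linear, and exactly then the bootstrap is consistent (Theorem 2).
3. **Normality almost everywhere.** For every input distribution and almost every conditional label probability, the hinge-loss SVM is asymptotically normal (Theorem 3). Under density conditions we compute the covariance (Corollary 1).
4. **A distribution-free rate.** For Gaussian and finite-rank kernels with bounded inputs and features, the remainder is at most $N^{-2/3}$ up to logarithms (Theorem 4). The exponent is attained by the linear kernel.

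## 2 Related Work

**Asymptotics of kernel methods.** Hable (2012) derives asymptotic normality from Hadamard differentiability, and Christmann and Hable (2013) validate the bootstrap. Both assume a smooth loss. For losses with kinks, the known results include stability bounds (Bousquet and Elisseeff, 2002; Steinwart and Christmann, 2008; Christmann et al., 2018), qualitative robustness (Hable and Christmann, 2011), and influence functions in regression (Christmann and Van Messem, 2008). Koo et al. (2008) prove asymptotic normality of the finite-dimensional linear SVM under density assumptions.

**Convex M-estimation.** Haberman (1989) and Niemiro (1992) treat nonsmooth convex losses in finite dimension when the population risk is twice differentiable. The idea of approximating a sample problem by a linearly perturbed population problem comes from stochastic programming (Shapiro, 1989; King and Rockafellar, 1993). There it is justified in finite dimension under differentiability conditions. The link between nonlinear derivatives and bootstrap failure is due to Dümbgen (1993) and Fang and Santos (2019).

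**Prior analysis of CAVs.** Building on Owen (2007), Wenkmann and Garreau (2026) prove asymptotic normality of logistic CAVs. For kernel SVMs they bound the variance by $O(1/N)$, by comparing two strongly convex objectives, but do not study a limit law. We borrow the exponential form of their weights, this comparison argument, and the term "borderline points". Reweighting a sample to match a mean is also classical in survey calibration (Deville and Särndal, 1992).

## 3 Preliminaries and Notation

Let $H$ be a separable real Hilbert space with orthonormal basis $(e_j)$. Let $\Pi_k$ be the projection onto the first $k$ basis vectors, with $\Pi_0=0$. The data $Z_1,Z_2,\dots$ are i.i.d. with law $P$ on a standard Borel space. The loss $\ell(z,\beta)$ is measurable in $z$, and convex and Lipschitz in $\beta\in H$. For fixed $\lambda>0$, set

$$
J_P(\beta)=\mathbb E_P[\ell(Z,\beta)-\ell(Z,0)]+\frac\lambda2\|\beta\|^2,\qquad \beta(P)=\arg\min J_P .
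$$

We write $\beta_\infty=\beta(P)$ and $\beta_N=\beta(\hat P_N)$, where $\hat P_N$ is the empirical measure.

A **kernel machine** has $z=(x,y)$ and $\ell(z,\beta)=L(y,f_\beta(x))$, where $f_\beta(x)=\langle\beta,\Phi(x)\rangle$ and $\Phi$ is the feature map of a kernel. We abbreviate $f_\infty=f_{\beta_\infty}$. The main examples are:

- the hinge loss $L(y,r)=(1-yr)_+$, with $y=\pm1$;
- the pinball loss $L(y,r)=(y-r)(\tau-\mathbf 1\{y<r\})$;
- the $\varepsilon$-insensitive loss $L(y,r)=(|y-r|-\varepsilon)_+$.

All limits in $H$ are in norm, and Gaussian laws may be degenerate unless stated otherwise.

## 4 Theoretical Analysis

### 4.1 Theoretical Setting

Define the Lipschitz constant of the loss beyond the first $k$ coordinates by

$$
\Lambda_k(z)=\sup\left\{\frac{|\ell(z,\beta+v)-\ell(z,\beta)|}{\|v\|}:\ \beta\in H,\ v\ne0,\ \Pi_kv=0\right\},
$$

with $\sup\emptyset=0$.

**Assumption 1 (Second Moment).** $\mathbb E\Lambda_0(Z)^2<\infty$.

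**Assumption 2 (Vanishing Tails).** $\mathbb E\Lambda_k(Z)^2\to0$ as $k\to\infty$.

For a kernel machine with a 1-Lipschitz loss, $\Lambda_k(z)\le\|(I-\Pi_k)\Phi(x)\|$. Both assumptions then follow from $\mathbb E\|\Phi(X)\|^2<\infty$. In particular, they hold for every $P$ when the kernel is bounded. We assume them throughout.

We call a family $\mathcal P$ of distributions **uniform** if

$$
\lim_{M\to\infty}\sup_{P\in\mathcal P}\mathbb E_P[\Lambda_0^2\mathbf 1\{\Lambda_0>M\}]=0,\qquad \lim_{k\to\infty}\sup_{P\in\mathcal P}\mathbb E_P\Lambda_k^2=0 .
$$

A single $P$ forms a uniform family. For the kernel machines above, with a continuous kernel on a compact metric space, the family of *all* distributions is uniform, because $\Phi$ has compact range.

Under Assumption 1, the subgradients of an expected loss are exactly the expectations of measurable selections of subgradients (Clarke, 1983, Theorem 2.7.2). So there is a measurable $g$ with

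$$
g(Z)\in\partial\ell(Z,\beta_\infty)\ \text{a.s.},\qquad \mathbb Eg(Z)=-\lambda\beta_\infty. \tag{1}
$$

Fix any such $g$. Let $\Sigma$ be its covariance operator and let $G\sim\mathcal N(0,\Sigma)$. The support of $G$ is $H_0=(\ker\Sigma)^\perp$. For $u\in H$ and $t>0$, put

$$
\xi_N=\mathbb Eg-\frac1N\sum_{i=1}^Ng(Z_i),\qquad T(u)=\arg\min_\beta\{J_P(\beta)-\langle u,\beta\rangle\},\qquad S_t(u)=\frac{T(tu)-\beta_\infty}{t}.
$$

The maps $T$ and $S_t$ are deterministic and $1/\lambda$-Lipschitz.

### 4.2 Fluctuations of Support Vector Machines

**Theorem 1 (Universal Expansion).** *For every uniform family $\mathcal P$ and every $\epsilon>0$,*

$$
\lim_{N\to\infty}\ \sup_{P\in\mathcal P}\ \mathbb P\big(\sqrt N\,\|\beta_N-T(\xi_N)\|>\epsilon\big)=0 .
$$

To first order, the sample acts on the SVM only through the mean $\xi_N$. This remains true when borderline points have positive mass and when $g$ is not unique.

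A **score** is a bounded measurable function $s$ with $\mathbb Es(Z)=0$. Let $\beta_N^*$ be the estimator computed from $N$ independent draws from $\hat P_N$.

**Theorem 2 (Characterization of Limit Laws).** *The following are equivalent.*

- *(a) $\sqrt N(\beta_N-\beta_\infty)$ converges in distribution in $H$.*
- *(b) For every score $s$, the limit $\dot\beta(s)=\lim_{t\downarrow0}t^{-1}\big(\beta((1+ts)P)-\beta_\infty\big)$ exists.*
- *(c) For every $u\in H_0$, the limit $S(u)=\lim_{t\downarrow0}S_t(u)$ exists.*

*If they hold, the limit law is that of $S(G)$, and $N\operatorname{tr}\operatorname{Cov}(\beta_N)\to\operatorname{tr}\operatorname{Cov}(S(G))$. In that case the following are also equivalent.*

- *(d) The limit law is Gaussian.*
- *(e) $\dot\beta$ is linear, or equivalently $S$ is linear on $H_0$.*
- *(f) The conditional law of $\sqrt N(\beta_N^*-\beta_N)$ given the data converges to the limit law, in probability for the bounded Lipschitz metric.*

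The delta method requires differentiability that is uniform over perturbations such as $\hat P_N-P$, which are typically singular with respect to $P$. Condition (b) involves only one bounded reweighting at a time.

### 4.3 Asymptotic Normality

The weakness of condition (b) lets us verify it almost everywhere. Let $\sigma(r)=(1+e^{-r})^{-1}$.

**Theorem 3 (Normality for Almost Every Distribution).** *Consider either of the following families $(P_\omega)_{\omega\in E}$.*

1. *The loss is arbitrary, $\mu$ is a distribution satisfying Assumptions 1 and 2, $E=L^2(\mu)$, and $P_\omega(dz)\propto\sigma(\omega(z))\,\mu(dz)$.*
2. *The loss is the hinge loss, $X$ has any law $P_X$ with $\mathbb E\|\Phi(X)\|^2<\infty$, $E=L^2(P_X)$, and $P_\omega(Y=y\mid X=x)=\sigma(y\,\omega(x))$.*

*For every nondegenerate Gaussian measure on $E$ and almost every $\omega$, statements (a)–(f) hold under $P_\omega$.*

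In the second family the inputs may be discrete, singular or infinite-dimensional, and the kernel need not be continuous. With more regularity, the covariance is explicit.

**Corollary 1 (Explicit Covariance).** *For a kernel machine,*

$$
\sqrt N(\beta_N-\beta_\infty)\xrightarrow{D}\mathcal N\big(0,\ (A+\lambda I)^{-1}\Sigma\,(A+\lambda I)^{-1}\big)
$$

*in each of the following cases.*

1. *The loss is the pinball or $\varepsilon$-insensitive loss, and $Y$ has a conditional density $p(y\mid x)$ that is bounded and continuous in $y$. Here $A=\mathbb E[q(X)\,\Phi(X)\otimes\Phi(X)]$, with $q(x)=p(f_\infty(x)\mid x)$ or $q(x)=\sum_\pm p(f_\infty(x)\pm\varepsilon\mid x)$, respectively.*
2. *The loss is the hinge loss, $\Phi:\mathbb R^d\to H$ is $C^1$, each measure $\mathbb P(X\in\cdot\,,Y=y)$ has a continuous compactly supported density $p_y$, and $\nabla f_\infty\neq0$ on $M_y=\{f_\infty=y\}\cap\operatorname{supp}p_y$. Here, with $\mathcal H^{d-1}$ the surface measure,*

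$$
A=\sum_{y=\pm1}\int_{M_y}\Phi\otimes\Phi\ \frac{p_y}{\|\nabla f_\infty\|}\,d\mathcal H^{d-1}.
$$

In these cases borderline points have probability zero. When they have positive probability, they pin the fit in place.

**Corollary 2 (Borderline Points).** *For the hinge loss, suppose the limit $W=S(G)$ exists and is Gaussian. Then almost surely $f_W(x)=0$ for $P$-almost every $(x,y)$ with $yf_\infty(x)=1$.*

### 4.4 Size of the Remainder

**Theorem 4 (Distribution-Free Rate).** *Suppose that $\Lambda_0\le K$ and $\Lambda_k\le K/N$ everywhere, for some $k\ge1$. There is an absolute constant $c$ such that, for every $P$,*

$$
\big(\mathbb E\|\beta_N-T(\xi_N)\|^2\big)^{1/2}\le\frac{cK}{\lambda}\cdot\frac{k\log(5N)}{N^{2/3}} .
$$

For a kernel of finite rank, take $k$ equal to the rank. For the Gaussian kernel on a bounded subset of $\mathbb R^d$, the Taylor expansion of the kernel gives $k=O(\log^dN)$. Example 3 shows that $2/3$ cannot be increased. In particular, the exponent $3/4$ familiar from sample quantiles (Kiefer, 1967) does not hold uniformly in $P$.

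## 5 Examples

All examples use the hinge loss with the linear kernel. We write $z=yx$, so that $\ell(z,\beta)=(1-\langle\beta,z\rangle)_+$.

**Example 1: A non-Gaussian limit.** Let $H=\mathbb R$, $\lambda=1/4$ and $P=\frac12\delta_{1/2}+\frac12\nu$, with $\nu$ supported in $[1,2]$. Then $\beta_\infty=1$, $g(z)=-\frac12\mathbf 1\{z=\frac12\}$ and $\Sigma=1/16$. For $\nu=\delta_1$ we have $T(u)=1+4u_+$ near $0$. The limit is therefore the positive part of a standard normal variable.

**Example 2: No limit.** In the same setting, let $\nu$ be the law of $1/(1-U)$, where $U$ has density $c\,(2+\sin\log r)$ on $(0,\frac12)$. As $r\downarrow0$,

$$
t(r):=-J_P'(1-r)=r\Big(\tfrac14+c+\tfrac c4(\sin\log r-\cos\log r)\Big)+O(r^2).
$$

Thus $S_{t(r)}(-1)=-r/t(r)$ does not converge. By Theorem 2, $\sqrt N(\beta_N-1)$ has no limit law.

**Example 3: The exponent $2/3$.** Let $H=\mathbb R^2$, $\lambda=1/2$ and $\eta=N^{-1/6}$, with $N$ large. Give mass $\eta^2$ to each of $z_\pm=(1,\pm\eta)$. Split the remaining mass equally between $o_\pm=\big(\frac12,\ \pm1+\eta^3/(1-2\eta^2)\big)$. Theorem 4 applies with $K=k=2$.

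Put $a(z)=z\mathbf 1\{z\ne z_+\}$ and $a'(z)=z\mathbf 1\{z\ne z_-\}$. Since $\mathbb Ea=(\frac12,0)$, equation (1) holds with $\beta_\infty=(1,0)$ and $g=-a$.

Let $\mathcal R$ be the open set where $\langle\beta,z_-\rangle>1$ and $\langle\beta,z\rangle<1$ for the other three atoms. On $\mathcal R$ the loss has gradient $-a'$. Writing bars for sample means, we get

$$
\beta_N=2\bar a',\qquad T(\xi_N)=2(\mathbb Ea'+\bar a-\mathbb Ea),
$$

provided both right-hand sides lie in $\mathcal R$.

Let $n(\cdot)$ denote sample counts, $B_\pm=(n(z_\pm)-N\eta^2)/(\eta\sqrt N)$ and $B=(n(o_+)-n(o_-))/\sqrt N$. By Lindeberg's theorem, $(B_+,B_-,B)$ converges to a standard normal vector. The two right-hand sides equal

$$
\beta_\infty+N^{-1/2}\big(\pm\eta(B_+-B_-),\ 4+2B+o_p(1)\big),
$$

with opposite signs. A point $\beta_\infty+h/\sqrt N$ near $\beta_\infty$ lies in $\mathcal R$ exactly when $|h_1|<-\eta h_2$. Consider the event that $1<|B_+-B_-|<2$, that $-5<B<-4$, and that both $o_p(1)$ terms are below $1$ in absolute value. Its probability has a positive limit, and on it $\|\beta_N-T(\xi_N)\|\ge2N^{-2/3}$.

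## 6 Limitations

As in Hable (2012), the target is the regularized population solution, and we do not treat $\lambda\to0$. An offset is covered only if it is penalized. Theorem 3 neither certifies a given distribution nor gives its covariance in closed form. The bootstrap statement holds for fixed $P$ and is not claimed to be uniform.

## 7 Conclusion

The limit law of a kernel SVM is determined by the response of the population solution to bounded reweightings. This response is linear for almost every distribution, and then Gaussian and bootstrap inference are valid without smoothing the loss. Vanishing regularization and unpenalized offsets are natural next cases.

## References

- Aronszajn, N. (1976). Differentiability of Lipschitzian mappings between Banach spaces. *Studia Math.* 57.
- Bousquet, O., Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.
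- Christmann, A., Hable, R. (2013). On the consistency of the bootstrap approach for support vector machines and related kernel-based methods. In *Empirical Inference*. Springer.
- Christmann, A., Van Messem, A. (2008). Bouligand derivatives and robustness of support vector machines for regression. *JMLR* 9.
- Christmann, A., Xiang, D., Zhou, D.-X. (2018). Total stability of kernel methods. *Neurocomputing* 289.
- Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.
- Deville, J.-C., Särndal, C.-E. (1992). Calibration estimators in survey sampling. *JASA* 87.
- Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* 95.
- Fang, Z., Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86.
- Giné, E., Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* 18.
- Haberman, S. J. (1989). Concavity and estimation. *Ann. Statist.* 17.
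- Hable, R. (2012). Asymptotic normality of support vector machine variants and other regularized kernel methods. *J. Multivariate Anal.* 106.
- Hable, R., Christmann, A. (2011). On qualitative robustness of support vector machines. *J. Multivariate Anal.* 102.
- Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38.
- King, A. J., Rockafellar, R. T. (1993). Asymptotic theory for solutions in statistical estimation and stochastic programming. *Math. Oper. Res.* 18.
- Koo, J.-Y., Lee, Y., Kim, Y., Park, C. (2008). A Bahadur representation of the linear support vector machine. *JMLR* 9.
- Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* 20.
- Owen, A. B. (2007). Infinitely imbalanced logistic regression. *JMLR* 8.
- Phelps, R. R. (1978). Gaussian null sets and differentiability of Lipschitz map on Banach spaces. *Pacific J. Math.* 77.
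- Pinelis, I. F., Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30.
- Shapiro, A. (1989). Asymptotic properties of statistical estimators in stochastic programming. *Ann. Statist.* 17.
- Steinwart, I., Christmann, A. (2008). *Support Vector Machines*. Springer.
- Wenkmann, J., Garreau, D. (2026). On the variability of concept activation vectors. *ICML*. arXiv:2509.24058.

## Appendix A: Proofs of the Main Results

**Main Idea and Proof Strategy.** Subtracting the linear part of the loss leaves a nonnegative convex remainder. Because it is nonnegative, multiplying its summands by weights close to one barely moves the minimizer (Lemma 1). A penalized exponential tilt supplies weights that nearly cancel the sampling error of its subgradient (Lemma 2). These two facts give Theorems 1 and 4. The other results follow by studying the deterministic maps $S_t$.

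### A.1 Setup and Preliminary Results

Let $\mathcal D$ be the set of continuous convex functions $D:H\to[0,\infty)$ with $D(0)=0$. For $D\in\mathcal D$, define

$$
\mathsf M[D](u)=\arg\min_h\Big\{D(h)+\frac\lambda2\|h\|^2-\langle u,h\rangle\Big\}.
$$

Thus $h=\mathsf M[D](u)$ if and only if $u-\lambda h\in\partial D(h)$.

The **remainder** of the loss is

$$
R(z,v)=\ell(z,\beta_\infty+v)-\ell(z,\beta_\infty)-\langle g(z),v\rangle,
$$

set to zero on the null set where $g(z)$ is not a subgradient. Then $R(z,\cdot)\in\mathcal D$. Each subgradient $V$ of $R(z,\cdot)$ is a difference of two subgradients of $\ell(z,\cdot)$, so

$$
\|(I-\Pi_k)V\|\le2\Lambda_k(z)\qquad(k\ge0). \tag{2}
$$

By (1), if $Q$ is an empirical measure or has a bounded density with respect to $P$, then

$$
J_Q(\beta_\infty+v)-J_Q(\beta_\infty)=\mathbb E_QR(Z,v)+\frac\lambda2\|v\|^2-\langle\mathbb E_Pg-\mathbb E_Qg,\ v\rangle. \tag{3}
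$$

Put $G_N=\sqrt N\xi_N$, $t_N=N^{-1/2}$ and $D_N(h)=\sum_iR(Z_i,h/\sqrt N)$. Rescaling (3) gives

$$
\sqrt N(\beta_N-\beta_\infty)=\mathsf M[D_N](G_N),\qquad S_t=\mathsf M[t^{-2}\mathbb ER(Z,t\,\cdot)],\qquad S_{t_N}=\mathsf M[\mathbb ED_N]. \tag{4}
$$

**Lemma 1 (Comparison of Objectives).** *Let $D,D'\in\mathcal D$. The map $\mathsf M[D]$ is $1/\lambda$-Lipschitz, vanishes at $0$, and satisfies $D(\mathsf M[D](u))\le\|u\|^2/(4\lambda)$. If $e^{-\delta}D\le D'\le e^\delta D$ with $0\le\delta\le1$, then*

$$
\|\mathsf M[D](u)-\mathsf M[D'](u)\|\le\sqrt\delta\,\|u\|/\lambda .
$$

*Proof.* Clearly $\mathsf M[D](0)=0$. Let $h=\mathsf M[D](u)$ and $h'=\mathsf M[D'](u')$. Adding the two strong convexity inequalities gives

$$
\lambda\|h-h'\|^2\le(D'-D)(h)+(D-D')(h')+\langle u-u',h-h'\rangle .
$$

Taking $D'=D$ proves the Lipschitz bound. Comparing $h$ with $0$ gives $D(h)\le\langle u,h\rangle-\lambda\|h\|^2\le\|u\|^2/(4\lambda)$. For $u'=u$, the right-hand side of the display is at most $(e^\delta-1)(D(h)+D'(h'))\le\delta\|u\|^2/\lambda$. ∎

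**Lemma 2 (Penalized Exponential Tilt).** *Let $V_1,\dots,V_N,m\in H$ and $\gamma>0$. Put $\zeta=\sqrt N\,(m-\frac1N\sum_iV_i)$ and $\hat C=\frac1N\sum_iV_i\otimes V_i$. There is $b\in H$ such that*

$$
\frac1N\sum_{i=1}^Ne^{\langle b,V_i\rangle}V_i=m-\gamma b,\qquad \gamma\sqrt N\|b\|\le\|\zeta\|. \tag{5}
$$

*If $\max_i|\langle b,V_i\rangle|\le1$ and $C$ is a positive operator with $\|\hat C-C\|\le\gamma$, then*

$$
\gamma\sqrt N\|b\|\le2\sqrt\gamma\,\|(C+\gamma I)^{-1/2}\zeta\|. \tag{6}
$$

The identity in (5) is the score equation of a penalized CAV under infinite imbalance, without intercept. Here $m$ takes the place of the concept mean.

*Proof.* Let $b$ minimize the strongly convex function $\frac1N\sum_ie^{\langle b,V_i\rangle}-\langle b,m\rangle+\frac\gamma2\|b\|^2$. The identity in (5) is its first-order condition. With $r_i=\langle b,V_i\rangle$, taking the inner product with $b$ gives

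$$
\frac1N\sum_ir_i(e^{r_i}-1)+\gamma\|b\|^2=\frac{\langle b,\zeta\rangle}{\sqrt N}.
$$

The sum is nonnegative, which proves the bound in (5). For $|r|\le1$ we have $r(e^r-1)\ge r^2/2$. Under the additional hypotheses, the left-hand side is therefore at least $\frac12\|(C+\gamma I)^{1/2}b\|^2$. By Cauchy–Schwarz,

$$
\sqrt\gamma\,\|b\|\le\|(C+\gamma I)^{1/2}b\|\le2N^{-1/2}\|(C+\gamma I)^{-1/2}\zeta\|. \qquad∎
$$

### A.2 Proof of Theorem 1

We prove a slightly more general statement, which also covers the bootstrap.

**Lemma 3 (Sample and Population Maps).** *Let $\{Q_N\}$ be a uniform family. For each $N$, let $R_N(z,\cdot)\in\mathcal D$ be measurable in $z$ and satisfy (2). Let $Z_1,\dots,Z_N$ be i.i.d. from $Q_N$, and put $D_N(h)=\sum_iR_N(Z_i,h/\sqrt N)$. Then, for every compact $\mathcal K\subset H$,*

$$
\sup_{u\in\mathcal K}\|\mathsf M[D_N](u)-\mathsf M[\mathbb ED_N](u)\|\xrightarrow{p}0 .
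$$

*Proof.* Both maps are $1/\lambda$-Lipschitz, so it suffices to treat a fixed $u$.

**Population optimality.** The point $h=\mathsf M[\mathbb ED_N](u)$ is deterministic. By the interchange rule used for (1), there is a measurable selection $V(z)\in\partial R_N(z,h/\sqrt N)$ whose mean $m$ satisfies

$$
\lambda h+\sqrt N\,m=u .
$$

The vectors $V_i=V(Z_i)$ are i.i.d. Put $C=\mathbb E[V\otimes V]$.

**Reweighting.** Fix $\gamma>0$ and take $b$ from Lemma 2. Define

$$
\delta=\max_i|\langle b,V_i\rangle|,\qquad D'(v)=\sum_ie^{\langle b,V_i\rangle}R_N(Z_i,v/\sqrt N).
$$

By (5), $\partial D'(h)$ contains $\sqrt N(m-\gamma b)$. Hence $h=\mathsf M[D'](u-\gamma\sqrt Nb)$ exactly. Since $R_N\ge0$, we have $e^{-\delta}D_N\le D'\le e^\delta D_N$. When $\delta\le1$, Lemma 1 yields

$$
\lambda\,\|\mathsf M[D_N](u)-h\|\le\sqrt\delta\,\|u\|+\gamma\sqrt N\|b\|. \tag{7}
$$

**The weights are close to one.** We have $\mathbb E\|\zeta\|^2\le4\mathbb E\Lambda_0^2=O(1)$. For each $\epsilon>0$,

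$$
\mathbb P\big(\max_i\Lambda_0(Z_i)>\epsilon\sqrt N\big)\le\epsilon^{-2}\,\mathbb E[\Lambda_0^2\mathbf 1\{\Lambda_0>\epsilon\sqrt N\}]\to0 .
$$

So (5) gives $\delta\le\|\zeta\|\max_i\|V_i\|/(\gamma\sqrt N)\to0$ in probability.

**The imbalance is small.** Split $V\otimes V$ according to whether $\Lambda_0\le M$. In the Hilbert–Schmidt norm, this gives

$$
\mathbb E\|\hat C-C\|_{HS}\le4M^2/\sqrt N+8\,\mathbb E[\Lambda_0^2\mathbf 1\{\Lambda_0>M\}].
$$

Thus $\|\hat C-C\|\to0$ in probability, and (6) holds with probability tending to one. The operator $C(C+\gamma I)^{-1}$ is dominated both by $I$ and by $C/\gamma$. Use the first bound on $e_1,\dots,e_k$ and the second on the other basis vectors. With (2), we obtain

$$
\mathbb E\|(C+\gamma I)^{-1/2}\zeta\|^2\le\mathbb E\|(C+\gamma I)^{-1/2}V\|^2=\operatorname{tr}\big(C(C+\gamma I)^{-1}\big)\le k+\frac{4\mathbb E\Lambda_k^2}{\gamma}. \tag{8}
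$$

**Conclusion.** By (6), (7), (8) and Markov's inequality,

$$
\limsup_N\mathbb P\big(\|\mathsf M[D_N](u)-h\|>\epsilon\big)\le\frac{16}{\lambda^2\epsilon^2}\Big(\gamma k+4\sup_N\mathbb E_{Q_N}\Lambda_k^2\Big).
$$

Let $\gamma\to0$ and then $k\to\infty$. ∎

*Proof of Theorem 1.* Take any sequence $Q_N\in\mathcal P$, with the corresponding remainders. For all $k\ge0$ we have $\mathbb E\|(I-\Pi_k)G_N\|^2\le\mathbb E_{Q_N}\Lambda_k^2$, so $(G_N)$ is tight in $H$. By (4),

$$
\sqrt N(\beta_N-T(\xi_N))=\mathsf M[D_N](G_N)-\mathsf M[\mathbb ED_N](G_N). \tag{9}
$$

This tends to zero in probability by Lemma 3. ∎

### A.3 Proof of Theorem 2

For a score $s$, put $u_s=-\mathbb E[sg]$. A vector $e$ is orthogonal to all $u_s$ exactly when $\langle e,g\rangle$ is a.s. constant. So the $u_s$ form a dense linear subspace of $H_0$.

**Lemma 4 (Reweighting the Population).** *Let $s_t$ and $s$ be scores with $\|s_t-s\|_\infty\to0$ as $t\downarrow0$. Then*

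$$
t^{-1}\big(\beta((1+ts_t)P)-\beta_\infty\big)-S_t(u_s)\to0 .
$$

*Proof.* By (3), the first term equals $\mathsf M[D'](u_{s_t})$ with $D'(h)=t^{-2}\mathbb E[(1+ts_t)R(Z,th)]$. Apply Lemma 1 with $\delta=O(t)$, and use $u_{s_t}\to u_s$. ∎

Call $S:H_0\to H$ **admissible** if $S(0)=0$ and there is $\varphi:H_0\to\mathbb R$ with $\varphi(0)=0$ such that

$$
\varphi(u)\ge\varphi(v)+\langle u-v,S(v)\rangle+\frac\lambda2\|S(u)-S(v)\|^2\qquad(u,v\in H_0). \tag{10}
$$

By strong convexity, the restriction of $\mathsf M[D]$ to $H_0$ is admissible, with $-\varphi$ the optimal value. Applying (10) in both directions shows that $S$ is $1/\lambda$-Lipschitz and that $\varphi(u)=\int_0^1\langle u,S(ru)\rangle\,dr$. Hence pointwise limits of admissible maps are admissible. If $S$ is admissible and $u\in H_0$, then so is $v\mapsto S(u+v)-S(u)$, with potential $\varphi(u+v)-\varphi(u)-\langle v,S(u)\rangle$.

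The next lemma adapts the duality argument for uniqueness of optimal transport maps (Brenier, 1991).

**Lemma 5 (The Law Determines the Map).** *Let $S,S'$ be admissible. If $S(G)$ and $S'(G)$ have the same law, then $S=S'$. If $S(G)$ is Gaussian, then $S$ is linear.*

*Proof.* Define the lower semicontinuous function

$$
\psi(w)=\sup_{u\in H_0}\Big\{\langle u,w\rangle-\varphi(u)+\frac\lambda2\|w-S(u)\|^2\Big\}.
$$

By (10), $\psi(S(v))=\langle v,S(v)\rangle-\varphi(v)$. Both $\varphi(G)$ and $\psi(S(G))$ are integrable, being $O(\|G\|^2)$. Let $(G',W')$ be any pair with $G'\sim G$ and $W'\sim S(G)$. Then

$$
\mathbb E\langle G',W'\rangle+\frac\lambda2\mathbb E\|W'-S(G')\|^2\le\mathbb E\varphi(G')+\mathbb E\psi(W')=\mathbb E\langle G,S(G)\rangle. \tag{11}
$$

For the first claim, apply (11) to $(G,S'(G))$, exchange the roles of $S$ and $S'$, and add. This gives $S(G)=S'(G)$ a.s. By continuity, $S=S'$ on the support $H_0$.

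For the second claim, let $(G',W')$ be jointly Gaussian with the same mean and covariance as $(G,S(G))$. It has the required marginals, and $\mathbb E\langle G',W'\rangle=\mathbb E\langle G,S(G)\rangle$. So (11) forces $W'=S(G')$ a.s. The support of $(G',W')$ is therefore the graph of $S$. The support of a Gaussian measure is an affine subspace, and $S(0)=0$, so $S$ is linear. ∎

*Proof of Theorem 2.* Write $d_{BL}$ for the bounded Lipschitz metric. The central limit theorem in $H$ gives $G_N\xrightarrow{D}G$. Theorem 1 and the Lipschitz bound on $S_t$ then give

$$
d_{BL}\big(\sqrt N(\beta_N-\beta_\infty),\ S_{t_N}(G)\big)\to0. \tag{12}
$$

**(b) is equivalent to (c).** This follows from Lemma 4, the density of the $u_s$, and the common Lipschitz constant of the $S_t$. Moreover $\dot\beta(s)=S(u_s)$, so the two forms of (e) agree.

**(c) implies (a).** This is immediate from (12), and the limit is $S(G)$. We have $\sqrt N\|\beta_N-\beta_\infty\|\le\|G_N\|/\lambda$. The variables $\|G_N\|^2$ are uniformly integrable, since they converge in law to $\|G\|^2$ and have the same mean as it. Hence the covariance traces converge.

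**(a) implies (c).** By (12), the laws of $S_{t_N}(G)$ converge, so they are tight. Fix $u\in H_0$ and $\epsilon>0$, and let $\pi=\mathbb P(\|G-u\|<\epsilon)>0$. Choose a compact $\mathcal K$ with $\mathbb P(S_{t_N}(G)\in\mathcal K)>1-\pi$ for all $N$. The two events intersect, so every $S_{t_N}(u)$ lies within $\epsilon/\lambda$ of $\mathcal K$. Thus $\{S_{t_N}(u)\}_N$ is totally bounded.

By a diagonal argument, every subsequence of $(S_{t_N})$ has a further subsequence converging pointwise on $H_0$. All limits are admissible and send $G$ to the same law. By Lemma 5 they coincide, so $S_{t_N}\to S$ on $H_0$. For $t_{N+1}<t\le t_N$ we have $S_t(u)=(t_N/t)\,S_{t_N}(tu/t_N)$ with $t/t_N\to1$. This proves (c).

**(d) is equivalent to (e).** A bounded linear image of $G$ is Gaussian. The converse is Lemma 5.

**(e) is equivalent to (f).** Since $\Lambda_k\downarrow0$ a.s., the strong law of large numbers shows that $\{\hat P_N\}$ is a.s. a uniform family. Let $Z_i^*$ be the bootstrap sample, and put

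$$
D_N^*(h)=\sum_iR(Z_i^*,h/\sqrt N),\qquad G_N^*=\frac1{\sqrt N}\sum_i\big(g(Z_i)-g(Z_i^*)\big).
$$

By (3), $\sqrt N(\beta_N^*-\beta_\infty)=\mathsf M[D_N^*](G_N+G_N^*)$. The conditional mean of $D_N^*$ is $D_N$. Apply Lemma 3 conditionally with $Q_N=\hat P_N$, then with $Q_N=P$, and use (c). The variables $G_N$ and $G_N^*$ are tight and a.s. lie in $H_0$, so

$$
\sqrt N(\beta_N^*-\beta_N)=S(G_N+G_N^*)-S(G_N)+o_p(1).
$$

By the bootstrap central limit theorem for square-integrable Hilbert-valued means (Giné and Zinn, 1990), the conditional law of $G_N^*$ converges to that of $G$. Let $\nu_u$ be the law of $S(u+G)-S(u)$. The bootstrap law is then within $o_p(1)$ of $\nu_{G_N}$ in $d_{BL}$.

The map $u\mapsto d_{BL}(\nu_u,\nu_0)$ is continuous, and $G$ has support $H_0$. So (f) holds if and only if $\nu_u=\nu_0$ for all $u\in H_0$. By Lemma 5, this is equivalent to $S(u+v)-S(u)=S(v)$ for all $u,v\in H_0$. Since $S$ is continuous, this is linearity. ∎

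### A.4 Proof of Theorem 3

We use the following theorem of Aronszajn (1976) and Phelps (1978). A locally Lipschitz map from a separable Banach space into a Hilbert space has a bounded linear Gâteaux derivative outside a set that is null for every nondegenerate Gaussian measure.

**Differentiability.** In the second family, let $\mu$ be the product of $P_X$ and the uniform law on $\{\pm1\}$. In both families, $\omega\mapsto dP_\omega/d\mu$ is locally Lipschitz from $E$ to $L^2(\mu)$. Let $P,Q$ be two members of the family, and let $g$ satisfy (1) for $P$. Then $\mathbb E_Qg-\mathbb E_Pg$ is a subgradient of $J_Q$ at $\beta(P)$, so

$$
\lambda\|\beta(Q)-\beta(P)\|\le\|\mathbb E_Qg-\mathbb E_Pg\|\le\|\Lambda_0\|_{L^2(\mu)}\Big\|\frac{dQ}{d\mu}-\frac{dP}{d\mu}\Big\|_{L^2(\mu)} .
$$

Hence $\omega\mapsto\beta(P_\omega)$ is Gâteaux differentiable at almost every $\omega$. Fix such an $\omega$ and put $P=P_\omega$.

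**Scores.** We have $(\log\sigma)'(r)=\sigma(-r)$ and $|(\log\sigma)''|\le1/4$. For bounded $v\in E$, it follows that $dP_{\omega+tv}/dP=1+ts_v+O(t^2)$ uniformly in $z$. In the two families, respectively,

$$
s_v=\sigma(-\omega)v-\mathbb E[\sigma(-\omega)v],\qquad s_v(x,y)=y\,\sigma(-y\omega(x))\,v(x).
$$

By Lemma 4, $S_t(u_{s_v})$ converges to the Gâteaux derivative in direction $v$. So $S_t$ converges to a linear map on the subspace $U=\{u_{s_v}:v\text{ bounded}\}$ of $H_0$. If $U$ is dense in $H_0$, then (c) and (e) follow from the Lipschitz bound, and Theorem 2 gives the rest.

**Density.** Let $e\perp U$. In the first family, $\mathbb E[v\,\sigma(-\omega)\langle e,g-\mathbb Eg\rangle]=0$ for all bounded $v$. Hence $e\in\ker\Sigma$.

In the second family, $g(x,y)=-\alpha_y(x)\,y\,\Phi(x)$, where $\alpha_y(x)\in[0,1]$ equals $1$ whenever $yf_\infty(x)<1$. That inequality holds for at least one label, so $\alpha_1+\alpha_{-1}\ge1$. For all bounded $v$,

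$$
0=\langle e,u_{s_v}\rangle=\int v\,\sigma(\omega)\sigma(-\omega)\,(\alpha_1+\alpha_{-1})\,\langle e,\Phi\rangle\,dP_X .
$$

Thus $\langle e,\Phi(X)\rangle=0$ a.s., and again $e\in\ker\Sigma$. ∎

### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* For the pinball, $\varepsilon$-insensitive and hinge losses, choose respectively the subgradients

$$
(\mathbf 1\{y<f_\beta\}-\tau)\Phi,\qquad(\mathbf 1\{y<f_\beta-\varepsilon\}-\mathbf 1\{y>f_\beta+\varepsilon\})\Phi,\qquad-y\,\mathbf 1\{yf_\beta<1\}\Phi .
$$

Let $\Gamma(\beta)$ be the expectation of the chosen subgradient. At $\beta_\infty$ the kinks have probability zero, so $\Gamma(\beta_\infty)=\mathbb Eg=-\lambda\beta_\infty$. Put $A_t(h)=t^{-1}(\Gamma(\beta_\infty+th)-\Gamma(\beta_\infty))$. The optimality condition for $T$ gives $h=S_t(\lambda h+A_t(h))$, and therefore

$$
\|S_t((A+\lambda I)h)-h\|\le\|A_t(h)-Ah\|/\lambda .
$$

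The operator $A$ is bounded and positive. By Theorem 2, it suffices to show that $A_t(h)\to Ah$ for each $h$.

In the first case, condition on $X$. Then $A_t(h)$ is the mean of $\Phi(X)$ times difference quotients of the conditional distribution function. The integrand converges to $q(X)f_h(X)\Phi(X)$ and is bounded in norm by $2\|p\|_\infty\|h\|\|\Phi(X)\|^2$. Dominated convergence applies.

In the second case, the label $y$ contributes

$$
-\frac yt\int\big(\mathbf 1\{yf_\infty-1<-tyf_h\}-\mathbf 1\{yf_\infty-1<0\}\big)\,\Phi\,p_y\,dx .
$$

Cover the compact set $M_y$ by finitely many $C^1$ charts whose first coordinate is $r=yf_\infty-1$, and take a partition of unity. For small $t$, the integrand vanishes outside any given neighborhood of $M_y$. In each chart substitute $r=tr'$. The integrand then has bounded support in $r'$. The difference of indicators converges a.e. to $\mathbf 1\{r'<-yf_h\}-\mathbf 1\{r'<0\}$, with $f_h$ evaluated at $r=0$, and this integrates in $r'$ to $-yf_h$. By dominated convergence and the coarea formula, the contribution tends to $\int_{M_y}f_h\,\Phi\,p_y\,\|\nabla f_\infty\|^{-1}\,d\mathcal H^{d-1}$. ∎

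*Proof of Corollary 2.* Let $\mathcal B=\{(x,y):yf_\infty(x)=1\}$. For almost every $z\in\mathcal B$, the function $R(z,\cdot)$ is positively homogeneous and $R(z,v)+R(z,-v)=|f_v(x)|$. By Lemma 1, for $u\in H_0$,

$$
\mathbb E[R(Z,S_t(u))\mathbf 1_{\mathcal B}]\le t^{-1}\mathbb ER(Z,tS_t(u))\le t\|u\|^2/(4\lambda).
$$

Letting $t\downarrow0$ gives $\mathbb E[R(Z,S(u))\mathbf 1_{\mathcal B}]=0$. Add the same identity for $-u$ and use $S(-u)=-S(u)$. This gives $\mathbb E[|f_{S(u)}(X)|\mathbf 1_{\mathcal B}]=0$ for every $u\in H_0$. ∎

### A.6 Proof of Theorem 4

Dividing $\ell$ and $\lambda$ by $K$, we may assume $K=1$. Below, $c$ denotes absolute constants that may change from line to line. Put

$$
\Delta(u)=\lambda\|\mathsf M[D_N](u)-\mathsf M[\mathbb ED_N](u)\|,\qquad\rho=(k+2)\log(5N).
$$

The function $\Delta$ is 2-Lipschitz and vanishes at $0$. By (9), it suffices to prove $\|\Delta(G_N)\|_{L^2}\le c\rho N^{-1/6}$. Since $\mathbb E\|G_N\|^2\le1$, we may assume $\rho\le c_0N^{1/3}$ for a small absolute constant $c_0$.

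**A fixed point $u$.** We use Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986). If $W_i$ are i.i.d. with $\|W_i\|\le M$ and $\rho\ge1$, then with probability at least $1-2e^{-\rho}$,

$$
\Big\|N^{-1/2}\sum_i(W_i-\mathbb EW_i)\Big\|\le c\Big(\sqrt{\rho\,\mathbb E\|W_1\|^2}+M\rho/\sqrt N\Big).
$$

Take the notation of the proof of Lemma 3, with $\gamma=N^{-1/3}$. Apply the inequality to $V_i$, to $V_i\otimes V_i$, and to $(C+\gamma I)^{-1/2}V_i$. The last vectors have norm at most $2N^{1/6}$ and, by (8), second moment at most $k+4$. With probability at least $1-6e^{-\rho}$,

$$
\|\zeta\|\le c\sqrt\rho,\qquad\|\hat C-C\|\le c\sqrt{\rho/N},\qquad\|(C+\gamma I)^{-1/2}\zeta\|\le c\rho .
$$

For small $c_0$, the second bound gives $\|\hat C-C\|\le\gamma$. The first bound and (5) give $\delta\le2\|b\|\le1$. Then (6) yields $\gamma\sqrt N\|b\|\le c\rho N^{-1/6}$, and hence $\delta\le c\rho N^{-1/3}$. By (7),

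$$
\Delta(u)\le c\rho N^{-1/6}(1+\|u\|). \tag{13}
$$

**The random point $G_N$.** The ball of radius $2\sqrt N$ in $\Pi_kH$ has an $N^{-1/2}$-net with at most $(5N)^k$ points. Outside an event of probability at most $N^{-2}$, inequality (13) holds at all of them.

We have $\|G_N\|\le2\sqrt N$ and $\|(I-\Pi_k)G_N\|\le2/\sqrt N$, so $G_N$ is within $3/\sqrt N$ of the net. Off the exceptional event, it follows that $\Delta(G_N)\le c\rho N^{-1/6}(1+\|G_N\|)$. On that event $\Delta(G_N)\le4\sqrt N$, which contributes at most $4/\sqrt N$ to the $L^2$ norm. Taking $L^2$ norms completes the proof. ∎
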